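# The Capacity-C Torch Problem: Linear Time after Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the torch problem, $N$ people who share one torch must be brought over a bridge of capacity $C$ as quickly as possible. Backhouse and Truong solved the problem in $O(N^2)$ time and $O(N^2/C)$ space, and left open whether linear time or linear space is attainable. We show that both are, once the crossing times are sorted. For all $N>C\ge2$, given a sorted array of non-negative crossing times, we construct an optimal sequence of crossings in $O(\min(N,N^2/C^2))$ time and working space. Arithmetic is counted at unit cost, trips are written as intervals of people, and the hidden constant is independent of $C$. We prove a matching lower bound on the time taken by deterministic algorithms. For unsorted times we obtain $O(N\log(2N/C))$ time and $O(N)$ space. This time bound is optimal among deterministic algorithms that examine the times through tests with a bounded number of outcomes.

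---

We consider the following problem.

> A group of $N$ people has to get over a bridge at night. Every crossing, in either direction, is made by at least one and at most $C$ people, who must carry the group's only torch. Person $i$ needs time $t_i$ to cross, and a crossing lasts as long as its slowest member needs.
>
> Construct a sequence of crossings that brings everyone over in the least total time.

Rote [Rot02] solved the case $C=2$, for which a greedy method works. Backhouse [Bac08] gave a quadratic algorithm for arbitrary capacity. Backhouse and Truong [BT15] simplified it to a shortest-path computation taking $O(N^2)$ time and $O(N^2/C)$ space, and reported that they had been unable to find a linear-time or linear-space algorithm. We know of no later improvement for arbitrary crossing times. Recent work by Thang and Sayson [TS26], which derives a closed formula for $C=3$ and $t_i=i$, still refers to these two algorithms for the general case.

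This paper determines the time complexity of the problem, up to a constant factor, for every $N$ and $C$. For sorted times it is $\Theta(\min(N,N^2/C^2))$ (theorems 22 and 24). Thus it is never more than linear, and it is sublinear when $C$ grows faster than $\sqrt N$. For unsorted times it is $\Theta(N\log(2N/C))$ (theorems 23 and 25). Both lower bounds concern deterministic algorithms, and the second assumes that each test on the times has a bounded number of outcomes.

We start from the shortest-path formulation of [BT15], and our main tool is the matrix-searching algorithm of Aggarwal et al. [AKM+87]. Part of the formulation is an instance of finding a shortest path with a prescribed number of edges in a Monge graph. That problem was studied in [AST94], and Chi and Lian [CL26] have recently solved it in $O(n\log n)$ time on $n$ nodes. Here, however, the number of edges and the endpoint both have to be chosen, and the cost of finishing from the endpoint is not convex (example 5). We therefore take a different route, which optimises over the supporting lines of a path instead of its nodes.

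Throughout, $N>C\ge2$ and all times are non-negative. Except in sections 5.1 and 6.2, they are supplied in an array with $t_1\le\dots\le t_N$, which is not counted as working space. We charge one unit for an operation on integers of $O(\log N)$ bits. We also charge one unit for adding, subtracting or comparing times, or for multiplying a time by such an integer.

## 1 Outline Strategy

### 1.1 The Shortest-Path Formulation

Put $t_0=0$ and $S_a=t_1+\dots+t_a$. For integers $n\ge2$ and $e\ge0$, define $s(n,e)$ as follows. If $n>C$,

$$s(n,e)=t_n+\min\{S_a+s(n-C+a,\,e+1-a) : 0\le a\le\min(C-1,e+1),\ n-C+a\ge2\}.\tag{1}$$

If $n\le C$ and $e>0$,

$$s(n,e)=t_n+\min\{S_a+s(a,\,e+1-a) : 2\le a\le\min(n,e+1)\}.\tag{2}$$

Finally, if $n\le C$,

$$s(n,0)=t_n.\tag{3}$$

**Theorem 4** ([BT15, theorem 88 and section 4.5]) The least total crossing time is $s(N,0)$. □

The equations describe an acyclic graph. Its nodes are the pairs $(n,e)$, where $n$ is the *position* and $e$ is the *excess*. Each choice of $a$ is an edge with *label* $a$ and cost $t_n+S_a$. A complete path starts at $(N,0)$ and ends at a node covered by (3), where it pays a final $t_n$.

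A complete path is converted to a sequence of crossings as in [BT15]. At node $(n,e)$, the near side holds the torch, persons $1,\dots,n$, and a stack of $e$ groups waiting to cross.

- An edge with label $0$ puts the group $\{n-C+1,\dots,n\}$ on the stack.
- An edge with label $a\ge1$ sends a trip across. The trip is $\{1,\dots,a\}\cup\{n-C+a+1,\dots,n\}$ if $n>C$, and $\{1,\dots,n\}$ otherwise. Persons $1,\dots,a$ then return one at a time, and a waiting group crosses between each two consecutive returns.
- At the last node, persons $1,\dots,n$ cross.

The total time equals the cost of the path. Every return is made by one person. Every forward trip has at least two people and consists of at most two intervals.

**Example 5** Suppose $C\ge3$ and $t_1=t_2=t_3=1$. For $e=0,1,2,3,4$, the values of $s(3,e)$ are $1,4,5,8,9$. So the cost of finishing is not convex in the excess. In general, (2) is an unbounded knapsack problem. □

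### 1.2 Outline of the Solution

We cut a shortest path where its position first drops to

$$X=C^2+3C$$

or below. The part before the cut is its *head* and the rest is its *tail*.

1. Section 2 computes the costs of all possible tails. This is cheap because few nodes below the cut are reachable.
2. Section 3 shows that the labels in the head are small and non-decreasing. It also computes upper bounds on the positions at which they change, and these bounds have sum $O(N)$.
3. Section 4 represents the head as the upper envelope of a family of lines, one for each label. The lines of a head meet in a particular order. The main step is to show that this constraint can be dropped without changing the optimum.
4. Section 5 finds the best family of lines by one matrix search per label.
5. Section 6 proves the lower bounds.

### 1.3 Terminology

We write $z^+$ for $\max(z,0)$, and put

$$K=\left\lfloor\frac{N-2}{C-1}\right\rfloor .$$

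Then $K\ge1$ and $N/(2C)\le K\le2N/C$. Hence $K\min(C,K)=\Theta(\min(N,N^2/C^2))$.

A *walk* is a sequence $a_1,\dots,a_j$ of labels from $\{0,\dots,C-1\}$. With $A_i=a_1+\dots+a_i$, its position and excess after $i$ steps are

$$n_i=N-iC+A_i,\qquad e_i=i-A_i,\qquad\text{so that}\quad n_i=N-i(C-1)-e_i.\tag{6}$$

We require $n_j\ge1$, but allow the excess to be negative. Step $i$ has *leader* $n_{i-1}$ and *length* $C-a_i$. The *leader cost* of the walk is $\sum_i t_{n_{i-1}}$, its *return cost* is $\sum_i S_{a_i}$, and its *cost* is the sum of the two.

A path from $(N,0)$ that uses only edges of type (1) is a walk. It has $n_j\ge2$ and $e_j\ge0$, so (6) gives $A_j\le j\le K$. It follows that a complete path has at most $K$ edges of type (1) and at most $K$ of type (2). The corresponding sequence has $O(K)$ crossings.

In sections 2 to 5 we assume that the times are strictly increasing. To arrange this, replace $t_i$ by $t_i+\varepsilon i$. For sufficiently small $\varepsilon>0$, a shortest path for the new times is also shortest for the old ones. The algorithm only forms and compares integer combinations of times. It can therefore store $x+\varepsilon y$ as the pair $(x,y)$ and compare pairs lexicographically.

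The next lemma is a form of the ordering property in [BT15, theorem 38].

**Lemma 7** Suppose a walk ends at $(n,e)$, where $n>C$ and $e\ge0$. Its non-decreasing rearrangement is a path in the graph from $(N,0)$ to $(n,e)$. If the two differ, the rearrangement is strictly cheaper.

**Proof** If $a_i>a_{i+1}$, exchanging these labels lowers the leader $n_i$. It changes neither the other positions nor the return cost. For a non-decreasing walk, $e_i$ is concave in $i$. It is non-negative at both ends, and hence throughout. All positions exceed $C$, so every step is an edge of type (1). □

### 1.4 Searching a Band

A matrix $M$ satisfies the *Monge inequality* on rows $x<x'$ and columns $y<y'$ if

$$M(x,y)+M(x',y')\le M(x,y')+M(x',y).$$

It is *totally monotone* if $M(x,y)>M(x,y')$ implies $M(x',y)>M(x',y')$ for all such rows and columns. The algorithm of [AKM+87] finds the row minima of a totally monotone $p\times q$ matrix in $O(p+q)$ time, given constant-time comparison of entries. We need the following standard extension.

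**Lemma 8** Let the rows and columns of $M$ be indexed by increasing lists of $p$ and $q$ integers. Call entry $(x,y)$ *permitted* if $l(x)\le y\le r(x)$, where $l$ and $r$ are non-decreasing. Suppose that $l$, $r$ and the permitted entries can be evaluated in constant time, and that the Monge inequality holds whenever all four entries are permitted. Then a least permitted entry of every row that has one can be found in $O(p+q)$ total time.

**Proof** Discard the rows with $l(x)>r(x)$. Let $\delta_x(y)=\max(l(x)-y,\,0,\,y-r(x))$. Replace a permitted entry by the pair $(0,M(x,y))$ and any other entry by $(\delta_x(y),0)$, and order pairs lexicographically. We show that the new matrix is totally monotone. Let $x<x'$ and $y<y'$, and suppose that column $y'$ is strictly better than column $y$ in row $x$.

If $\delta_x(y)>\delta_x(y')$, then $l(x)-y>\max(0,\,y'-r(x))$. This inequality persists when $x$ is replaced by $x'$, so $\delta_{x'}(y)>\delta_{x'}(y')$.

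Otherwise, both entries of row $x$ are permitted, and so $y'\le r(x')$. If $y<l(x')$, then again $\delta_{x'}(y)>\delta_{x'}(y')$. If $y\ge l(x')$, all four entries are permitted and the Monge inequality applies. □

## 2 Computing the Tails

*Layer* $j$ consists of the nodes $(n,e)$ with $n=N-j(C-1)-e\ge2$ and $0\le e\le j$. Only layers $0,\dots,K$ can be non-empty. The start node is in layer $0$, and an edge of type (1) leads from each layer to the next. Call a node *low* if it lies in some layer and its position is at most $X$.

**Lemma 9** The values of $s$ at all low nodes can be computed in $O(K\min(C,K))$ time and space. A shortest path from any one of them can then be recovered in $O(K)$ time.

**Proof** For each $e\le K$, the positions of the low nodes with excess $e$ differ by multiples of $C-1$. Since $X/(C-1)=O(C)$, there are $O(K\min(C,K))$ low nodes. Those in a given layer correspond to an interval of values of $e$. We need $S_a$ only for $a\le\min(C,K+1)$, and we tabulate these sums.

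For $2\le n\le C$ and $0\le e\le K$, let $g(n,e)=s(n,e)-t_n$. By (2) and (3), $g(n,0)=0$ and, for $e>0$,

$$g(n,e)=\min\bigl(g(n-1,e),\ S_n+t_n+g(n,e+1-n)\bigr).$$

The first alternative is omitted if $n=2$, and the second if $n>e+1$. In particular, $g(n,e)=g(K+1,e)$ when $n>K+1$. A table with $O(K\min(C,K))$ entries therefore gives $s$ at every low node with $n\le C$.

For the other low nodes, process the layers in decreasing order. Take as rows the low nodes $(n,e)$ of layer $j$ with $n>C$, indexed by $e$. Take as columns the low nodes $(n',e')$ of layer $j+1$, indexed by $e'$. Equation (1) asks for the row minima of

$$S_{e+1-e'}+s(n',e')\qquad\text{subject to}\quad e+2-C\le e'\le e+1.$$

Because the times are sorted, $S_a$ is convex in $a$, which gives the Monge inequality. By lemma 8, the time taken is linear in the number of low nodes in the two layers. Recording the minimising choices allows paths to be recovered. □

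If $N\le X$, the start node is low and the problem is solved. For the rest of the construction we assume that $N>X$, which implies $K\ge C$.

## 3 Locating the Changes of Label

Fix a shortest complete path. Let $h$ be the first index with $n_h\le X$, so that the head is $a_1,\dots,a_h$. Note that $h\ge1$ and $n_h>X-C>C$. By lemma 7, the head is a cheapest walk among all those ending at $(n_h,e_h)$. Put

$$J=\min(C-1,\lfloor K/C\rfloor).$$

**Lemma 10** The head satisfies $a_1\le\dots\le a_h\le J$.

**Proof** Let $k$ be the first index with $n_k\le C$. By lemma 7, the labels $a_1,\dots,a_{k-1}$ are non-decreasing. Since $n_{k-1}\le2C$, we have $n_h-n_{k-1}>X-3C=C^2$. Thus more than $C$ of these labels follow $a_h$, and each is at least $a_h$. Hence $Ca_h\le A_{k-1}\le K$. □

For $1\le\alpha\le J$, let $j_\alpha$ be the number of steps in the head with label less than $\alpha$, and let $\nu_\alpha=n_{j_\alpha}$. Thus $\nu_\alpha$ is the position at which the labels reach $\alpha$, or the end of the head if they never do. We have $(\nu_\alpha-X)^+\le C(h-j_\alpha)$ and $\sum_\alpha(h-j_\alpha)=A_h\le K$. Therefore

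$$\sum_{\alpha=1}^J(\nu_\alpha-X)^+\le CK.\tag{11}$$

Our aim is to compute upper bounds on the $\nu_\alpha$ that obey (11) up to a constant factor. Inequality (11) by itself gives $(\nu_\alpha-X)^+\le CK/\alpha$, but summing these bounds loses a logarithmic factor. We avoid the loss by comparing the cost of inserting a step with the gain from deleting one. The approach is in the spirit of the proximity arguments used for separable convex optimisation [HS90].

Define

$$U_\alpha=S_\alpha+(C-\alpha)t_\alpha .$$

This is non-decreasing in $\alpha$, because $U_{\alpha+1}-U_\alpha=(C-\alpha)(t_{\alpha+1}-t_\alpha)$.

**Lemma 12** Let $1\le\alpha,\beta\le J$, and let $x$ and $x'$ be integers in $(X,N]$. If $\nu_\alpha\le x-C^2$ and $\nu_\beta\ge x'+C^2$, then

$$t_{x'}+U_\beta<t_x+U_\alpha.$$

**Proof** We describe two changes to the head. Each preserves the total length of the block of steps to which it applies.

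*Deletion.* Put $q=j_\beta+C$. Since $\nu_\beta-C^2\ge x'>X$, steps $j_\beta+1,\dots,q$ all belong to the head. Their labels are at least $\beta$ and their leaders exceed $x'$. Step $q$ has length $w=C-a_q\le C-1$. Delete it, and subtract one from the label of each of the preceding $w$ steps. No remaining leader increases, so the leader cost falls by more than $t_{x'}$. The return cost falls by at least

$$S_{a_q}+wt_\beta\ \ge\ S_\beta+(a_q-\beta)t_\beta+(C-a_q)t_\beta\ =\ U_\beta.$$

*Insertion.* Since $N-\nu_\alpha\ge C^2$, we have $j_\alpha\ge C$. Put $w'=C-\alpha$, and consider the last $w'$ steps with label less than $\alpha$. Let their successive positions be $p_0>\dots>p_{w'}=\nu_\alpha$, so that $p_0\le\nu_\alpha+C(C-1)<x$. Add one to each of their labels, and insert after them a step with label $\alpha$.

The old leaders $p_0,\dots,p_{w'-1}$ are replaced by $p_i+i$ for $0\le i\le w'$. Each old step had length greater than $w'$, so $p_i+i<p_{i-1}$ for $1\le i\le w'$. The leader cost therefore rises by at most $t_{p_0}$, which is less than $t_x$. The return cost rises by at most $w't_\alpha+S_\alpha=U_\alpha$.

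If $\alpha\ge\beta$ and $x>x'$, the lemma follows from monotonicity. Otherwise the two blocks of steps are disjoint. Indeed, if $\alpha<\beta$ they have different labels, and if $x\le x'$ they have different leaders. Making both changes gives a walk with the same number of steps and the same final position. By (6), it ends at the same node. It cannot be cheaper than the head, so the gain from the deletion is at most the cost of the insertion. □

**Lemma 13** In $O(K)$ time one can compute integers $R_1,\dots,R_J$ in $(X,N]$ such that $\nu_\alpha\le R_\alpha$ for every $\alpha$, and

$$\sum_{\alpha=1}^J(R_\alpha-X)\le5KC.$$

**Proof** Put $x_q=X+qC^2$. Consider the pairs $(\alpha,q)$ with $1\le\alpha\le J$, $q\ge1$ and $x_q\le N$, and give each the key $t_{x_q}+U_\alpha$. Select the $Q=\lceil K/C\rceil+J$ pairs with the least keys, or all pairs if there are fewer. For fixed $\alpha$ the keys increase with $q$, so this is a merge of $J$ sorted lists. Scanning the fronts of the lists for each selection takes $O(QJ)=O(K)$ time in total.

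Let $m_\alpha$ be the number of selected pairs with first component $\alpha$, and put

$$R_\alpha=\min(N,\,x_{m_\alpha+2}).$$

Then $\sum_\alpha(R_\alpha-X)\le(Q+2J)C^2\le4KC+C^2\le5KC$.

Call a pair $(\alpha,q)$ *live* if $\nu_\alpha>x_{q-1}$. By (11), the number of live pairs is at most

$$\sum_{\alpha=1}^J\left\lceil\frac{(\nu_\alpha-X)^+}{C^2}\right\rceil\le\frac KC+J\le Q.$$

Suppose that $\nu_\beta>R_\beta$. Then $N\ge\nu_\beta>x_{m_\beta+2}$, so $(\beta,m_\beta+1)$ is one of the pairs. By lemma 12, its key is strictly less than the key of every pair that is not live. Hence at most $Q$ pairs have a key that does not exceed its key. It must therefore have been selected, together with $(\beta,1),\dots,(\beta,m_\beta)$. This contradicts the definition of $m_\beta$. □

## 4 Walks Versus Lines

The position of a non-decreasing walk is a convex function of the number of steps. It is therefore the maximum of its supporting lines. Passing to these lines is the discrete Legendre transform, or equivalently the conjugation of a partition.

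For $0\le\alpha\le J$ and an integer $b\ge0$, *line* $(\alpha,b)$ is the function

$$y_{\alpha,b}(i)=N-b-i(C-\alpha).$$

It is strictly decreasing in $i$. For $\alpha\ge1$ we have $y_{\alpha,b'}(i)-y_{\alpha-1,b}(i)=i-(b'-b)$. These two lines therefore meet at index $b'-b$, and at position

$$v_\alpha(b,b')=N+(C-\alpha)b-(C-\alpha+1)b'.$$

**Example 14** With $C=4$, the walk $0,0,1,3$ has positions $N,\,N-4,\,N-8,\,N-11,\,N-12$. It is the upper envelope of the lines $(0,0)$, $(1,2)$, $(2,5)$ and $(3,8)$. Consecutive lines meet at indices $2,3,3$. If we replace $(2,5)$ by $(2,6)$, the meeting indices become $2,4,2$, which are out of order. The envelope is nevertheless the same walk. □

Requiring the meeting indices to be in order would couple three consecutive lines. The following definition omits that requirement, so that each condition involves at most two lines. Put $\kappa=(N-X)/(C-1)$. For $\beta\ge1$, let $I_\beta$ be the set of integers in the interval $[(\beta-1)\kappa,\ (\beta-1)\kappa+2K]$.

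**Definition 15 (Chain)** A *chain* is a sequence $b_0=0,\,b_1,\dots,b_\alpha$, with $0\le\alpha\le J$, such that for $1\le\beta\le\alpha$,

$$b_\beta\in I_\beta,\qquad b_{\beta-1}\le b_\beta,\qquad X<v_\beta(b_{\beta-1},b_\beta)\le R_\beta.$$

Its *exit index* is the least $j\ge0$ with $y_{\alpha,b_\alpha}(j)\le X$. Its *exit* is the pair $(n,e)$ given by $n=y_{\alpha,b_\alpha}(j)$ and $e=b_\alpha-(\alpha-1)j$. □

The exit depends only on the last line. The exit index is at least $1$: if $\alpha=0$ this holds because $N>X$, and otherwise because $y_{\alpha,b_\alpha}(0)\ge v_\alpha(b_{\alpha-1},b_\alpha)>X$. Consequently $X-C<n\le X$.

We now assign a price to each chain. Let $\tau(n)=t_n$ for $X<n\le N$, and $\tau(n)=0$ for all integers $n\le X$. The function $\tau$ is non-decreasing. Define

$$P_\beta(n)=\sum_{i\ge0}\tau\bigl(n-i(C-\beta)\bigr).$$

For $\beta\ge1$ and $0\le b\le b'$, put $v=v_\beta(b,b')$ and $H_\beta(b,b')=P_\beta(v)-P_{\beta-1}(v)$. Line $(\beta,b')$ lies below line $(\beta-1,b)$ before they meet, and above it afterwards. Since $\tau$ is non-decreasing, it follows that

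$$H_\beta(b,b')=\sum_{i\ge0}\bigl(\tau(y_{\beta,b'}(i))-\tau(y_{\beta-1,b}(i))\bigr)^+.\tag{16}$$

The definition of $H_\beta$ lets us evaluate it quickly, while (16) supplies the inequalities we need. The *weight* of a chain is

$$W=P_0(N)+\sum_{\beta=1}^\alpha\Bigl(H_\beta(b_{\beta-1},b_\beta)+(t_\beta-t_{\beta-1})\,b_{\beta-1}\Bigr).$$

Its *price* is $W+jS_\alpha-b_\alpha t_\alpha$, where $j$ is its exit index.

The terms not involving $P_0$ or $H_\beta$ account for the returns. To see this, note that for $0\le a\le\alpha$,

$$S_a=S_\alpha-(\alpha-a)t_\alpha+\sum_{\beta=1}^\alpha(t_\beta-t_{\beta-1})(\beta-1-a)^+,$$

since the last sum equals $\sum_{\gamma=a+1}^\alpha(t_\alpha-t_\gamma)$. Thus a walk of $j$ steps with labels at most $\alpha$ has return cost

$$jS_\alpha-\hat b_\alpha t_\alpha+\sum_{\beta=1}^\alpha(t_\beta-t_{\beta-1})\,\hat b_{\beta-1},\qquad\text{where}\quad\hat b_\beta=\sum_{i=1}^j(\beta-a_i)^+.\tag{17}$$

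The next lemma shows that nothing is gained by allowing lines to meet out of order.

**Lemma 18** The upper envelope of the lines of a chain, taken up to its exit index, is a non-decreasing walk. This walk ends at the exit of the chain and costs at most its price.

**Proof** Write $y_\beta$ for $y_{\beta,b_\beta}$, and let $y(i)=\max_{\beta\le\alpha}y_\beta(i)$. Then $y(0)=N$, the function $y$ is convex, and each difference $y(i-1)-y(i)$ is an integer between $C-\alpha$ and $C$. So $y(0),\dots,y(j)$ are the positions of a non-decreasing walk with labels at most $\alpha$.

Suppose that $\beta\ge1$ and $y_\beta(j)\le X$. Lines $y_{\beta-1}$ and $y_\beta$ meet at a position above $X$, and hence at an index less than $j$. Therefore $y_{\beta-1}(j)<y_\beta(j)\le X$. Applying this for $\beta=\alpha,\dots,1$ gives $y(j)=y_\alpha(j)$. By (6), the excess at the end of the walk is $b_\alpha-(\alpha-1)j$. So the walk ends at the exit.

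For $i<j$ we have $y(i)\ge y_\alpha(i)>X$, and for $i\ge j$ we have $y(i)\le X$. Hence

$$
\begin{array}{cl}
&\text{leader cost}\\[2pt]
=&\quad\{\ \text{the leaders are exactly the values of $y$ above $X$}\ \}\\[2pt]
&\sum_{i\ge0}\tau(y(i))\\[2pt]
=&\quad\{\ \tau\text{ is non-decreasing}\ \}\\[2pt]
&\sum_{i\ge0}\max_{\beta\le\alpha}\tau(y_\beta(i))\\[2pt]
\le&\quad\{\ \text{a maximum is at most the first term plus all the increases}\ \}\\[2pt]
&\sum_{i\ge0}\Bigl(\tau(y_0(i))+\sum_{\beta=1}^\alpha\bigl(\tau(y_\beta(i))-\tau(y_{\beta-1}(i))\bigr)^+\Bigr)\\[2pt]
=&\quad\{\ b_0=0\text{ and (16)}\ \}\\[2pt]
&P_0(N)+\sum_{\beta=1}^\alpha H_\beta(b_{\beta-1},b_\beta).
\end{array}
$$

For the return cost, the labels are non-decreasing, so

$$\hat b_\beta=\max_{0\le i\le j}\sum_{l=1}^i(\beta-a_l)=\max_{0\le i\le j}\bigl(b_\beta+y_\beta(i)-y(i)\bigr)\le b_\beta.$$

For $\beta=\alpha$, equality is attained at $i=j$. The coefficients $t_\beta-t_{\beta-1}$ in (17) are non-negative. The return cost is therefore at most the remaining part of the price. □

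**Lemma 19** There is a chain whose exit is $(n_h,e_h)$ and whose price is the cost of the head.

**Proof** Let $\alpha=a_h$, which is at most $J$ by lemma 10. For $0\le\beta\le\alpha$, put

$$b_\beta=\sum_{i=1}^h(\beta-a_i)^+.$$

Then $b_0=0$ and $b_\beta-b_{\beta-1}=j_\beta\ge0$. Set $j_0=0$, $\nu_0=N$ and $j_{\alpha+1}=h$. For $0\le i\le h$,

$$n_i-y_{\beta,b_\beta}(i)=b_\beta-\sum_{l=1}^i(\beta-a_l),$$

and the right side vanishes when $j_\beta\le i\le j_{\beta+1}$.

It follows that $v_\beta(b_{\beta-1},b_\beta)=\nu_\beta$ for $1\le\beta\le\alpha$. This position exceeds $X$ because $j_\beta<h$, and it is at most $R_\beta$ by lemma 13. It also follows that the last line agrees with the head from index $j_\alpha<h$ to index $h$. So the exit index is $h$ and the exit is $(n_h,e_h)$.

To check that $b_\beta\in I_\beta$, write

$$b_\beta=(\beta-1)h+e_h+B,\qquad B=\sum_{i=1}^h(a_i-\beta)^+\le A_h.$$

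By (6), $h-\kappa=(X-n_h-e_h)/(C-1)$. With $\theta=(\beta-1)/(C-1)$, which lies in $[0,1]$, we obtain

$$b_\beta-(\beta-1)\kappa=\theta(X-n_h)+(1-\theta)e_h+B.$$

Since $0\le X-n_h\le C-1$, the right side is non-negative. It is at most $\beta-1+e_h+A_h=\beta-1+h\le2K$. We therefore have a chain.

Finally,

$$P_0(N)+\sum_{\beta=1}^\alpha H_\beta(b_{\beta-1},b_\beta)=\sum_{\beta=0}^{\alpha-1}\bigl(P_\beta(\nu_\beta)-P_\beta(\nu_{\beta+1})\bigr)+P_\alpha(\nu_\alpha).$$

On the right, the term for each label is the leader cost of the steps of the head with that label. By (17), the rest of the price is exactly the return cost. □

## 5 Constructing an Optimal Sequence

Let $D_\alpha(b)$ be the least weight of a chain whose last line is $(\alpha,b)$, or $\infty$ if there is no such chain. Then $D_0(0)=P_0(N)$ and, for $b'\in I_\alpha$,

$$D_\alpha(b')=\min_b\Bigl(D_{\alpha-1}(b)+(t_\alpha-t_{\alpha-1})\,b+H_\alpha(b,b')\Bigr).\tag{20}$$

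The minimum is over those $b$ for which $D_{\alpha-1}(b)$ is finite, $b\le b'$, and $X<v_\alpha(b,b')\le R_\alpha$.

**Lemma 21** All the values $D_\alpha(b)$, with their minimising choices, can be computed in $O(KC)$ time and space.

**Proof** The sum $P_0(N)$ has $O(K)$ non-zero terms. For each $\alpha\ge1$, tabulate $P_{\alpha-1}$ and $P_\alpha$ on $(X,R_\alpha]$, using $P_\beta(n)=t_n+P_\beta(n-C+\beta)$. By lemma 13, this takes $O(KC)$ time over all $\alpha$. Each term in (20) can then be evaluated in constant time.

Regard (20) as a matrix with rows $b'$ and columns $b$. There are at most $2K+1$ of each. The permitted entries are those satisfying

$$\frac{X+1-N+(C-\alpha+1)b'}{C-\alpha}\ \le\ b\ \le\ \min\left(b',\ \frac{R_\alpha-N+(C-\alpha+1)b'}{C-\alpha}\right).$$

Both bounds are non-decreasing in $b'$.

The first two summands in (20) depend only on the column, so it remains to verify the Monge inequality for $H_\alpha$. By (16), $H_\alpha$ is a sum of terms $(f(b')-g(b))^+$, with $f$ and $g$ non-increasing. If $f_1\ge f_2$ and $g_1\ge g_2$, then $f_1-g_1$ and $f_2-g_2$ lie between $f_2-g_1$ and $f_1-g_2$, and the two pairs have equal sums. Convexity of $z\mapsto z^+$ gives

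$$(f_1-g_1)^++(f_2-g_2)^+\le(f_1-g_2)^++(f_2-g_1)^+,$$

as required. Lemma 8 now evaluates (20) in $O(K)$ time for each of the $J<C$ values of $\alpha$. □

**Theorem 22** Let $N>C\ge2$. Given a sorted array of non-negative crossing times, the least total time and a sequence of crossings achieving it can be computed deterministically in

$$O\bigl(\min(N,\ N^2/C^2)\bigr)$$

time and working space. Each trip is output as at most two intervals of people.

**Proof** Apply lemma 9. If $N\le X$, this gives a shortest complete path. Otherwise, apply lemmas 13 and 21. For each line $(\alpha,b)$ with $D_\alpha(b)$ finite, calculate its exit index $j$ and its exit $(n,e)$. Among the lines with $e\ge0$, minimise

$$D_\alpha(b)+jS_\alpha-b\,t_\alpha+s(n,e).$$

By lemmas 18 and 7, each candidate yields a path from $(N,0)$ to $(n,e)$. Thus $(n,e)$ is a low node, and $s(n,e)$ has been computed. Appending the best tail gives a complete path that costs at most the candidate's value. By lemma 19, some candidate has value at most $s(N,0)$. The minimum is therefore $s(N,0)$, and the path obtained from a minimising candidate is shortest.

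There are $O(JK)$ candidates, each evaluated in constant time. Retracing the choices in (20) gives the best chain. Its envelope has at most $K$ steps and can be evaluated in $O(JK)$ time. Since $K\ge C$ when $N>X$, the total time and space are $O(K\min(C,K))$ in both cases. Section 1.1 converts the path to a sequence of $O(K)$ crossings, which is optimal by theorem 4. □

### 5.1 Unsorted Crossing Times

**Theorem 23** Let $N>C\ge2$. If the non-negative crossing times are supplied in arbitrary order, an optimal sequence can be constructed deterministically in $O(N\log(2N/C))$ time and $O(N)$ space, with the members of every trip listed.

**Proof** If $N>X$, then $N/C>\sqrt N$. Sorting therefore takes $O(N\log(N/C))$ time, and theorem 22 applies.

If $N\le X$, only lemma 9 is used. It reads the times at the positions of low nodes and at ranks $1,\dots,\min(C,K+1)$. These $O(K^2)$ ranks are known in advance. We partition the input at all of them by standard multiple selection (see, for example, [DM81]), breaking ties by input order. That is, we find the element at the median required rank in linear time [BFP+73], partition around it, and recurse on both sides. This takes $O(N\log(K+1))$ time.

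Every interval in the resulting sequence is delimited by these ranks, so its members can be read off. There are $O(K)$ trips with at most $C$ members each, so listing them takes $O(N)$ time. □

## 6 Lower Bounds

### 6.1 Sorted Crossing Times

We construct an input with many optimal sequences. A person who leads a trip in any one of them cannot be ignored, because a small decrease in that person's time would lower the optimum.

**Theorem 24** For all $N>C\ge2$, a deterministic algorithm that computes the least total time for every sorted input must, on some input, read $\Omega(\min(N,N^2/C^2))$ crossing times. The same bound holds for the running time of a deterministic algorithm that outputs an optimal sequence, with trips given as lists or intervals of people.

**Proof** The claim is trivial for $K<3$. Otherwise, put $m=\lfloor K/3\rfloor$ and $L=N-2m(C-1)$, so that $L\ge3$. For all integers $n$, let

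$$c(n)=\min\bigl((n-L)^+,\ m(C-1)\bigr).$$

Take $t_1=0$, and $t_n=m+c(n)$ for $n\ge2$. Define

$$\varphi(u)=\sum_{j=0}^K c\bigl(N-j(C-1)-u\bigr).$$

The interval $(L,\,L+m(C-1)]$ contains $m$ members of each residue class modulo $C-1$. Hence $\varphi(u)-\varphi(u+1)\le m$, and so $mu+\varphi(u)\ge\varphi(0)$ for all $u\ge0$.

We first show that the least total time is at least

$$T=m(K+1)+\varphi(0).$$

By section 1.1, some optimal sequence has one person in every return and at least two in every forward trip. Suppose it has $F$ forward trips. Counting their members gives $FC\ge N+F-1$, so $F\ge K+1$.

Let $u$ be the number of returns not made by person 1. These take time at least $mu$, and exactly $u$ forward trips omit person 1. Order the forward trips by their highest-numbered members, largest first. The first $j$ contain at most $j(C-1)+u$ people other than person 1. Trip $j+1$ therefore takes time at least $m+c(N-j(C-1)-u)$. The total is at least $m(K+1)+mu+\varphi(u)\ge T$.

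Now let $0\le u\le\min(m,C-2)$. Consider the walk consisting of $u$ zeros, then $K-2u-1$ ones, then $u$ twos, and a final one. Its excess stays in $[0,u]$ and ends at $0$. Also $2\le n_K\le C<n_{K-1}$, so the walk is a complete path. Its return cost is $uS_2=mu$.

For $m\le j<2m$, its excess is exactly $u$, and

$$n_j=N-j(C-1)-u\ \in\ (L,\,L+m(C-1)].$$

For these $j$ we have $c(n_j)=c(N-j(C-1))-u$. For all other $j$ we have $c(n_j)=c(N-j(C-1))$, both values being $m(C-1)$ if $j<m$ and $0$ if $j\ge2m$. The path therefore costs $m(K+1)+(\varphi(0)-mu)+mu=T$, and is optimal.

As $j$ and $u$ vary, the displayed positions run through $m\min(m+1,C-1)$ different people. Let $p$ be one of them. Then $t_p=t_{p-1}+1$. Reducing $t_p$ by one keeps the input sorted and lowers the optimum, because $p$ is a leader in an optimal path. A correct algorithm must therefore read $t_p$. This accounts for $\Omega(K\min(C,K))$ reads.

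Finally, the time of an output sequence can be calculated by reading one entry for each crossing. The second claim thus follows from the first. □

### 6.2 Unsorted Crossing Times

**Theorem 25** Let $N>C\ge2$. Consider a deterministic algorithm that examines unsorted crossing times only through tests with a bounded number of outcomes, and that lists the members of each trip in an optimal sequence. Its worst-case running time is $\Omega(N\log(2N/C))$.

**Proof** Put $M=\lfloor(N-2)/C\rfloor$. If $M<2$, the bound follows from the size of the output. Otherwise, let the times be a permutation of $0,0,3,4,\dots,N$. We refer to people by rank.

The two fastest people can ferry the torch at no cost: both cross, one returns, a group of others crosses, and the second returns. Sending the others in consecutive groups of $C$, slowest first, takes total time $\sum_j t_{N-jC}$, where $j\ge0$ ranges over the values with $N-jC\ge1$.

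In any sequence, the $(j+1)$-st slowest forward trip takes time at least $t_{N-jC}$. In an optimal sequence, equality must therefore hold for $0\le j\le M$. It follows that the $jC$ slowest people fill the $j$ slowest trips and occur in no other forward trip. Thus every optimal sequence sends the $MC$ slowest people in consecutive blocks of $C$, and each of them crosses once.

Fix the identities of the slowest member of each block and of everyone outside the blocks. The remaining people can be distributed among the blocks in at least $(M!)^{C-1}$ ways, and different distributions require different outputs. The number of tests is therefore $\Omega((C-1)\log M!)$ in the worst case. For $M\ge2$, this is $\Omega(N\log(2N/C))$. □

The algorithm of theorem 23 uses the times only in comparisons of integer combinations, so it belongs to the class covered by theorem 25.

## 7 Conclusion

Once the crossing times are sorted, the capacity-$C$ torch problem can be solved in linear time and space. This answers the question left open in [BT15]. The sharper bound $O(\min(N,N^2/C^2))$ matches the number of times that a deterministic algorithm must read in the worst case.

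The saving comes from changing what the dynamic program ranges over. The formulation in [BT15] makes one decision for each trip. Above the cut, ours makes one decision for each possible number of returning people. This is possible because identity (16) makes lines that meet out of order harmless, and also gives the Monge inequality.

We have not implemented the algorithm and make no claim about its constant factors. We also do not claim that its working space is optimal. Finally, theorem 25 concerns the construction of a sequence, and does not determine the complexity of computing only the least total time from unsorted input.
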